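# Approximating Optimal Bayesian Networks: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how closely the smallest Bayesian network that contains a distribution can be approximated, in the limit of large datasets, when that distribution is perfect with respect to a graphical model with hidden and selection variables. If every observed variable has at least $r$ states, the answer is the factor $r/(r-1)$, which is two for binary variables. We first show that when the generative model is a DAG with hidden variables, greedy equivalence search always comes within this factor of the smallest number of parameters. Under selection bias its local maxima can be exponentially too large. We therefore give a second algorithm, polynomial for any fixed bound on the number of parents, that attains the same factor for DAGs, Markov networks and chain graphs with both hidden and selection variables. It is exact when there are no hidden variables. Finally, we prove that achieving any smaller factor is NP-hard, even with a bounded number of parents and no selection bias. Thus, unless P = NP, no polynomial-time algorithm improves on the guarantee that greedy search provides in the presence of hidden variables.

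## 1 Introduction

Given enough data, a consistent scoring criterion prefers the *parameter-optimal* Bayesian network, which is the one with the fewest parameters among those that can represent the generative distribution. Chickering (2002) shows that greedy equivalence search (GES) finds this network if the distribution is perfect with respect to a DAG over the observed variables. One hidden common cause is enough to break that assumption.

Chickering and Meek (2002) allow the generative model to be a DAG, a Markov network or a chain graph, with hidden variables and selection bias. They prove that GES then finds an *inclusion-optimal* model, meaning that no strict sub-model contains the distribution. This says nothing about the size of the model. In their experiments GES often misses the parameter-optimal model, and they ask for general conditions under which greedy search finds it.

Chickering, Meek and Heckerman (2003) show that the exact problem is NP-hard for DAGs with hidden variables, even with an independence oracle and at most three parents per node. Bhattacharyya et al. (2025) extend the hardness to a promise version. Existing approximation algorithms (e.g. Ziegler, 2008; Harviainen, Sommer and Sorge, 2026) approximate the score, and the networks they return need not contain the distribution. Ogarrio, Spirtes and Ramsey (2016) and Ramsey, Andrews and Spirtes (2025) use the output of a DAG search as a first step in causal discovery with hidden variables, which is a different goal. To our knowledge, no constant-factor bound on the number of parameters was known for any of these search algorithms.

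In this paper, we settle the approximation problem for the generative models considered by Chickering and Meek. Let $r\ge 2$ be the smallest number of states of an observed variable, and let

$$\rho=\frac{r}{r-1}\le 2 .$$

The table gives the worst-case ratio between the number of parameters obtained and the optimum. Its last column assumes a fixed bound on the number of parents, and the optimality of its entries assumes P ≠ NP.

| Generative model | Inclusion-optimal models | Best ratio in polynomial time |
|---|---|---|
| DAG with hidden variables | $\rho$ | $\rho$ |
| DAG or chain graph with selection variables | exponential | $1$ |
| DAG or chain graph with both | exponential | $\rho$ |

Hidden variables are therefore the only source of computational hardness in these classes, and yet they cost greedy search less than a factor of two.

Section 2 fixes notation and states the earlier results that we use. Section 3 contains the proofs, and Section 4 gives examples. Section 5 discusses the limits of the results.

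## 2 Background

We write variables in upper case, sets of variables in bold face, and graphs in calligraphic letters. The observed variables form a set $\mathbf O$ of size $n$, and $p$ is their distribution. Variable $X$ has $r_X\ge r$ states, and $r_{\mathbf W}=\prod_{X\in\mathbf W}r_X$. The subgraph of $\mathcal G$ induced by $\mathbf A$ is $\mathcal G[\mathbf A]$. The symbol $\perp$ denotes conditional independence in $p$.

### 2.1 Directed Graphical Models

The *family* of a node $X$ in a DAG $\mathcal G$ consists of $X$ and its parents $\mathbf{Pa}^{\mathcal G}_X$. A DAG is a *$k$-parent model* if no node has more than $k$ parents. Conditional distributions are complete tables, so the number of parameters is

$$d(\mathcal G)=\sum_X (r_X-1)\,r_{\mathbf{Pa}^{\mathcal G}_X}.$$

A DAG *includes* $p$ if $p$ factors according to it. For any fixed topological order, this is equivalent to the *ordered Markov conditions*: given its parents, each node is independent of its other predecessors.

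We use one consequence twice. Suppose that $\mathcal H$ includes $p$ and that $X$ is the last node of a set $\mathbf Q$ in a topological order of $\mathcal H$. If some $Y\in\mathbf Q$ is outside the family of $X$, then by weak union

$$X\perp Y\mid(\mathbf{Pa}^{\mathcal H}_X\cup\mathbf Q)\setminus\{X,Y\}.\tag{1}$$

Hu and Evans (2020) use sets that admit no such independence to characterize the equivalence of ancestral graphs.

### 2.2 Equivalence, Inclusion and Optimality

We write $\mathcal G\le\mathcal H$ if $\mathcal H$ includes every distribution that $\mathcal G$ includes. Two DAGs are *equivalent* if this holds in both directions. A DAG $\mathcal H$ that includes $p$ is *inclusion optimal* if every $\mathcal G\le\mathcal H$ that includes $p$ is equivalent to $\mathcal H$. It is *parameter optimal* if it minimizes $d$ among the DAGs that include $p$, and we denote this minimum by $d^*$. An edge $X\to Y$ is *covered* if the parents of $Y$ are exactly the family of $X$.

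**Theorem 1 (Chickering, 1995, 2002)** *If $\mathcal G\le\mathcal H$, then a sequence of covered edge reversals and edge additions transforms $\mathcal G$ into $\mathcal H$. If the two are equivalent, reversals suffice.*

A covered reversal preserves the adjacencies, the value of $d$, and the families that are maximal under set inclusion. In particular, $\mathcal G\le\mathcal H$ implies $d(\mathcal G)\le d(\mathcal H)$.

### 2.3 Generative Models

A *generative model* $\mathcal M$ is a chain graph over $\mathbf O\cup\mathbf H\cup\mathbf S$, where $\mathbf H$ contains the hidden variables and $\mathbf S$ the selection variables. Its *blocks* are the connected components formed by its undirected edges. A *parent* of a block is a node with a directed edge into it. DAGs, whose blocks are single nodes, and Markov networks, whose blocks have no parents, are special cases.

The *local graph* $\mathcal L_\tau$ of a block $\tau$ is an undirected graph on $\tau$ and its parents. It contains the edges within $\tau$, the edges into $\tau$, and an edge between every two parents. Selection variables are then deleted from it. Let $\mathrm{An}(\mathbf W)$ be the smallest union of blocks that contains $\mathbf W\cup\mathbf S$ and the parents of each of its blocks, and put

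$$\mathcal M_{\mathbf W}=\bigcup_{\tau\subseteq \mathrm{An}(\mathbf W)}\mathcal L_\tau .$$

This graph grows with $\mathbf W$. We say that $p$ is *perfect* with respect to $\mathcal M$ if, for all disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf O$,

$$\mathbf X\perp\mathbf Y\mid\mathbf Z\iff \mathbf Z\text{ separates }\mathbf X\text{ from }\mathbf Y\text{ in }\mathcal M_{\mathbf X\cup\mathbf Y\cup\mathbf Z}.\tag{2}$$

The right side is the usual moralization criterion given $\mathbf Z\cup\mathbf S$, which for DAGs is d-separation (Lauritzen, 1996). A perfect distribution satisfies the *composition property*: if $\mathbf X\perp Y\mid\mathbf Z$ for every $Y\in\mathbf Y$, then $\mathbf X\perp\mathbf Y\mid\mathbf Z$.

**Theorem 2 (Chickering and Meek, 2002)** *Suppose that $p$ satisfies the composition property and the scoring criterion is locally consistent. Then in the large-sample limit GES, and its unrestricted variant UGES, return inclusion-optimal models.*

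For $\mathbf A\subseteq\mathbf O$, let $\mathcal U_{\mathbf A}$ be the undirected graph on $\mathbf A$ that joins two nodes when they are dependent given the rest of $\mathbf A$. By Equation 2, this happens exactly when a path in $\mathcal M_{\mathbf A}$ joins them and has no interior node in $\mathbf A$. It follows that separation in $\mathcal U_{\mathbf A}$ implies independence in $p$.

### 2.4 Label Cover

An instance of *label cover* consists of a bipartite graph without isolated vertices, a label set $\{1,\dots,t\}$, and a map $\pi_e$ from labels to labels for each edge $e=(u,v)$. A labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

**Theorem 3 (Arora et al., 1998; Raz, 1998)** *For every $s>0$ there is a $t$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $s$ of them.*

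## 3 Results

Throughout this section, $p$ is perfect with respect to $\mathcal M$. We prove two preliminary lemmas, and then treat greedy search, the general algorithm and the lower bound in turn.

### 3.1 Families and Terminal Blocks

Say that a DAG *counts* a set $\mathbf W$ *at* $X$ if $\mathbf W$ contains $X$ and lies in the family of $X$. These sets underlie the characteristic imsets of Studený, Hemmecke and Lindner (2010). A set can be counted only at its last node in a topological order. Put $w(\mathbf W)=\prod_{X\in\mathbf W}(r_X-1)$. Because $\sum_{\mathbf W\subseteq\mathbf F}w(\mathbf W)=r_{\mathbf F}$ for every $\mathbf F$, we have

$$d(\mathcal G)=\sum_{\mathbf W\text{ counted by }\mathcal G}w(\mathbf W).\tag{3}$$

**Lemma 4** *If every family of $\mathcal G$ lies in a family of $\mathcal H$, then $d(\mathcal G)<\rho\,d(\mathcal H)$.*

**Proof:** Let $\mathbf F_X$ be the family of $X$ in $\mathcal H$. Every set counted by $\mathcal G$ is a nonempty subset of some $\mathbf F_X$, so $d(\mathcal G)\le\sum_X(r_{\mathbf F_X}-1)$. On the other hand, $d(\mathcal H)=\sum_X(1-1/r_X)\,r_{\mathbf F_X}\ge\rho^{-1}\sum_X r_{\mathbf F_X}$. $\square$

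Now fix $\mathbf A\subseteq\mathbf O$. Call a node of $\mathcal M_{\mathbf A}$ *latent* if it is outside $\mathbf A$. Call a path *latent* if all its interior nodes are latent; a single edge qualifies.

A block $\tau\subseteq\mathrm{An}(\mathbf A)\setminus\mathrm{An}(\emptyset)$ is *terminal* for $\mathbf A$ if it contains no parent of a block in $\mathrm{An}(\mathbf A)$. One exists whenever $\mathrm{An}(\mathbf A)\ne\mathrm{An}(\emptyset)$, namely the last block of the difference in a topological order. The set $\mathbf T=\tau\cap\mathbf A$ is nonempty by the minimality of $\mathrm{An}(\mathbf A)$. From here on, "parent of $\tau$" excludes selection variables.

**Definition (Anchored Node)** *Let $\tau$ be terminal for $\mathbf A$, and let $\mathcal K$ be a graph with $\mathcal L_\tau\subseteq\mathcal K\subseteq\mathcal M_{\mathbf A}$. A node of $\mathbf A$ is* anchored *in $\mathcal K$ if it is a parent of $\tau$, or if a latent path in $\mathcal K$ joins it to a latent parent of $\tau$. We write $\mathbf R$ for the set of nodes anchored in $\mathcal M_{\mathbf A}$.*

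**Lemma 5** *With this notation:*

1. *Any two nodes anchored in $\mathcal K$ are joined by a latent path in $\mathcal K$.*
2. *If a latent path in $\mathcal K$ joins a node of $\mathbf T$ to $X\in\mathbf A$, then $X\in\mathbf T$ or $X$ is anchored in $\mathcal K$.*
3. *Two nodes of $\mathcal L_\tau$ joined by a latent path in $\mathcal M_{\mathbf A}$ are joined by one in $\mathcal L_\tau$.*
4. *If $\mathbf T\subseteq\mathbf R$, then any two nodes of $\mathbf R$ are joined by a latent path in $\mathcal M_{\mathbf R}$.*

**Proof:** Because $\tau$ is terminal, every edge of $\mathcal M_{\mathbf A}$ that touches $\tau$ belongs to $\mathcal L_\tau$. A path can therefore leave $\tau$ only by stepping to a parent. The parents are pairwise adjacent in $\mathcal L_\tau$, which gives part 1. For part 2, the first node of the path outside $\tau$ is a parent, and it is either $X$ or latent. For part 3, replace the portion between the first and last parents on the path, if there is one, by a single edge.

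For part 4, note that $\mathcal L_\tau\subseteq\mathcal M_{\mathbf R}$. By part 1, it suffices to show that every node of $\mathbf R$ is anchored in $\mathcal M_{\mathbf R}$. Let $\mathbf J$ consist of the latent parents of $\tau$ and the latent nodes joined to them by latent paths in $\mathcal M_{\mathbf A}$. Every edge of an anchoring path touches $\mathbf J$. So it suffices to show that a block $\sigma\subseteq\mathrm{An}(\mathbf A)$ lies in $\mathrm{An}(\mathbf R)$ whenever $\mathcal L_\sigma$ contains a node $J\in\mathbf J$.

This is immediate if $\sigma\subseteq\mathrm{An}(\emptyset)$. Otherwise there are blocks $\sigma=\sigma_0,\dots,\sigma_j$, each containing a parent of the next, such that $\sigma_j$ meets $\mathbf A$. None of them contains a selection variable. Blocks are connected, and $J$ lies in $\sigma$ or has a neighbor there. Hence some path leads from $J$ to $\mathbf A$ with all nodes after $J$ in these blocks. Its first node in $\mathbf A$ belongs to $\mathbf R$ and to some $\sigma_i$, so $\sigma\subseteq\mathrm{An}(\mathbf R)$. $\square$

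### 3.2 Greedy Search with Hidden Variables

In this subsection $\mathcal M$ is a DAG and $\mathbf S=\emptyset$. An order of $\mathbf O$ is *ancestral* if no node precedes one of its ancestors in $\mathcal M$. Given such an order, let $\mathbf W_Y$ be the initial segment ending in $Y$. The *boundary model* of the order is the DAG in which the parents of $Y$ are its neighbors in $\mathcal U_{\mathbf W_Y}$. These neighbors separate $Y$ from its other predecessors, so the model includes $p$. This construction is familiar from Tian and Pearl (2002) and Richardson (2003).

**Lemma 6** *Let $\mathcal H$ include $p$. Then (a) every family of every boundary model lies in a family of $\mathcal H$, and (b) some boundary model $\mathcal G$ satisfies $\mathcal G\le\mathcal H$.*

**Proof:** Let $\mathbf F$ be the family of $Y$ in a boundary model. We claim that any two nodes of $\mathbf F$ are joined in $\mathcal M_{\mathbf F}$ by a path whose interior lies in $\mathbf H$.

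Apply Lemma 5 with $\mathbf A=\mathbf W_Y$. Because the order is ancestral, $\{Y\}$ is terminal and all latent nodes belong to $\mathbf H$. If $Y$ has no hidden parent, then $\mathbf F$ is its family in $\mathcal M$, which is complete in $\mathcal M_{\mathbf F}$. Otherwise $Y\in\mathbf R$, parts 1 and 2 give $\mathbf F=\mathbf R$, and part 4 proves the claim.

By the claim, two nodes of $\mathbf F$ are dependent given any observed set that contains the rest of $\mathbf F$. Equation 1 therefore cannot hold with $\mathbf Q=\mathbf F$, which proves (a).

For (b), let $X_1,\dots,X_n$ be a topological order of $\mathcal H$, and put $\mathbf A_i=\mathbf O\cap\mathrm{An}(\{X_1,\dots,X_i\})$. These sets are nested and closed under taking observed ancestors. Choose an ancestral order in which each is an initial segment, and let $\mathcal G$ be its boundary model.

We have $\mathcal M_{\mathbf A_i}=\mathcal M_{\{X_1,\dots,X_i\}}$. By Equation 2, the set $\mathbf{Pa}^{\mathcal H}_{X_i}$ separates $X_i$ from the rest of $X_1,\dots,X_{i-1}$ in this graph. By the claim, each edge in the moral graph of $\mathcal G[\mathbf A_i]$ expands to a path in $\mathcal M_{\mathbf A_i}$ with hidden interior. The same separation therefore holds in that moral graph. Since $\mathbf A_i$ is closed under ancestors in $\mathcal G$, it is a d-separation in $\mathcal G$. Thus $\mathcal G$ implies all ordered Markov conditions of $\mathcal H$. $\square$

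**Theorem 7** *Let $p$ be perfect with respect to a DAG with hidden variables. Let $\mathcal G$ be inclusion optimal, and let $\mathcal H$ be any DAG that includes $p$. Then every family of $\mathcal G$ lies in a family of $\mathcal H$, and consequently*

$$d(\mathcal G)<\rho\,d^*.$$

*In particular, this holds in the large-sample limit for the output of GES or UGES with any locally consistent scoring criterion.*

**Proof:** By Lemma 6(b), $\mathcal G$ is equivalent to a boundary model, and by Theorem 1 the two have the same maximal families. Now apply Lemma 6(a), Lemma 4 and Theorem 2. $\square$

The bound does not depend on the number of variables, on the number of parents, or on how the hidden variables are connected. The theorem also shows that GES is exactly optimal in two other respects. No model that includes $p$ has a smaller maximum number of parents, and every such model has a moral graph that contains the one found by GES.

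### 3.3 Selection Bias and Chain Graphs

We now let $\mathcal M$ be arbitrary. Theorem 7 fails in this generality (see Section 4), so we need a different algorithm. Following Chickering et al. (2003), we represent the large-sample limit by an oracle that answers queries of the form $X\perp Y\mid\mathbf Z$. Fix a bound $k$ on the number of parents.

The algorithm builds an order from the back, removing a set of variables at each step. Mokhtarian et al. (2021) and Akbari et al. (2021) remove single variables in this way to learn causal graphs. Condition 1 below is a form of collapsibility (Asmussen and Edwards, 1983). Our conditions serve to certify that a removal is safe with respect to every $k$-parent model at once.

Let $\mathbf A$ be the set of variables that remain. For $\mathbf D\subseteq\mathbf A$, let $N(\mathbf D)$ be the set of nodes outside $\mathbf D$ that are adjacent to it in $\mathcal U_{\mathbf A}$.

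**Definition (Removable Set)** *Let $\mathbf C$ be nonempty and connected in $\mathcal U_{\mathbf A}$, and put $\mathbf Q=\mathbf C\cup N(\mathbf C)$. Below, $X$ and $Y$ are distinct and $\mathbf Z$ ranges over the subsets of $\mathbf A\setminus\{X,Y\}$ of size at most $k$. The set $\mathbf C$ is* removable *if it satisfies Condition 1 and at least one of Conditions 2a and 2b.*

- ***Condition 1.*** *For $X,Y\in\mathbf A\setminus\mathbf C$, if $X\perp Y\mid\mathbf Z$ then $X\perp Y\mid\mathbf Z\setminus\mathbf C$.*
- ***Condition 2a.*** *The set $N(\mathbf C)$ is complete in $\mathcal U_{\mathbf A}$. For $X,Y\in\mathbf Q$, if $X\perp Y\mid\mathbf Z$ and $\{X,Y\}\cup\mathbf Z$ meets $\mathbf C$, then $\mathbf Z$ separates $X$ from $Y$ in $\mathcal U_{\mathbf A}[\mathbf Q]$.*
- ***Condition 2b.*** *All $X,Y\in\mathbf Q$ are dependent given $(\mathbf Z\cup\mathbf Q)\setminus\{X,Y\}$.*

Any order of $\mathbf C$, placed after $\mathbf A\setminus\mathbf C$, *induces* parent sets as follows. Let $\mathbf D_X$ be the connected component of $X$ in the subgraph of $\mathcal U_{\mathbf A}$ on $X$ and the later nodes of $\mathbf C$. The parents of $X$ are $N(\mathbf D_X)$. They precede $X$ and separate it from its other predecessors, so the ordered Markov condition holds at $X$. The first node of $\mathbf C$ always receives the parents $N(\mathbf C)$.

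A best order can be found by dynamic programming in the manner of Arnborg, Corneil and Proskurowski (1987). For connected $\mathbf D\subseteq\mathbf C$, set $c(\mathbf D)=\infty$ if $|N(\mathbf D)|>k$, and otherwise set

$$c(\mathbf D)=\min_{X\in\mathbf D}\Big[(r_X-1)\,r_{N(\mathbf D)}+\sum_{\mathbf D'}c(\mathbf D')\Big],\tag{4}$$

where $\mathbf D'$ ranges over the components of $\mathbf D\setminus\{X\}$. Here $X$ plays the role of the first node of $\mathbf D$. Then $c(\mathbf C)$ is the fewest parameters that any order induces on $\mathbf C$ using at most $k$ parents per node.

The algorithm, which we call PEEL, starts from $\mathbf A=\mathbf O$ and repeats the following steps until $\mathbf A$ is empty.

1. Find a removable $\mathbf C$ with $|N(\mathbf C)|\le k$, preferring one that satisfies Condition 2a. Fail if there is none.
2. Compute $c(\mathbf C)$, and fail if it is infinite. Otherwise record the parent sets that attain it.
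3. Replace $\mathbf A$ by $\mathbf A\setminus\mathbf C$.

The next two lemmas show that every step is safe.

**Lemma 8** *Let $\mathcal H$ be a $k$-parent model on $\mathbf A$ that includes the marginal $p(\mathbf A)$. If a set $\mathbf C\subseteq\mathbf A$ satisfies Condition 1, then $\mathcal H[\mathbf A\setminus\mathbf C]$ includes $p(\mathbf A\setminus\mathbf C)$.*

**Proof:** Take $X,Y\notin\mathbf C$, where $Y$ precedes $X$ and is not its parent. Then $X\perp Y\mid\mathbf{Pa}^{\mathcal H}_X$, so $X\perp Y\mid\mathbf{Pa}^{\mathcal H}_X\setminus\mathbf C$ by Condition 1. Composition combines these statements into the ordered Markov condition at $X$. $\square$

**Lemma 9** *Let $\mathcal H$ be as in Lemma 8, and let $\mathbf C$ be removable. Then some order of $\mathbf C$ induces families that each lie in a family of $\mathcal H$. In particular, $|N(\mathbf C)|\le k$. Under Condition 2a, the order can be chosen so that every set counted at a node of $\mathbf C$ is also counted by $\mathcal H$.*

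**Proof:** Under Condition 2b, Equation 1 shows that $\mathbf Q$ lies in a family of $\mathcal H$, so any order will do.

Assume Condition 2a, and fix a topological order of $\mathcal H$. Define a graph $\mathcal F$ on $\mathbf Q$ by joining $X$ to an earlier node $Y$ whenever some path between them in $\mathcal U_{\mathbf A}[\mathbf Q]$ has all its interior nodes later than $X$. This is the filled graph of Rose, Tarjan and Lueker (1976). It contains $\mathcal U_{\mathbf A}[\mathbf Q]$. It is chordal, because the earlier neighbors of each node are pairwise adjacent.

We claim that $\mathcal H$ counts every complete set $\mathbf W$ of $\mathcal F$ that meets $\mathbf C$. Let $X$ be the last node of $\mathbf W$, and suppose that $Y\in\mathbf W$ is outside its family. Then $X\perp Y\mid\mathbf{Pa}^{\mathcal H}_X$, although the path defining the edge between $X$ and $Y$ avoids $\mathbf{Pa}^{\mathcal H}_X$. By Condition 2a, neither $Y$ nor any member of the family of $X$ is in $\mathbf C$. This applies to every such $Y$, so $\mathbf W$ misses $\mathbf C$, a contradiction.

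A chordal graph can be ordered, starting with any given complete set, so that the earlier neighbors of each node are pairwise adjacent. Maximum cardinality search does this (Tarjan and Yannakakis, 1984). Reorder $\mathcal F$ in this way starting with $N(\mathbf C)$, and use the resulting order of $\mathbf C$.

If $Y$ is an induced parent of $X$, then some path in $\mathcal F$ joins them through nodes that are later than $X$ in the new order. The latest interior node can be skipped, because its two neighbors on the path are adjacent. Repeating this shows that $X$ and $Y$ are adjacent in $\mathcal F$. The induced family of $X$ is therefore complete in $\mathcal F$, and the claim applies to each of its subsets that contains $X$. $\square$

We next show that a step is always available.

**Lemma 10** *Every nonempty $\mathbf A\subseteq\mathbf O$ has a removable set.*

**Proof:** Suppose first that $\mathrm{An}(\mathbf A)=\mathrm{An}(\emptyset)$. Then all graphs $\mathcal M_{\mathbf W}$ with $\mathbf W\subseteq\mathbf A$ coincide, and independence within $\mathbf A$ is exactly separation in $\mathcal U_{\mathbf A}$. Any connected component satisfies Conditions 1 and 2a.

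Otherwise, let $\tau$ be terminal. If $\mathbf T\subseteq\mathbf R$, let $\mathbf C$ be a single node of $\mathbf T$. If not, let $\mathbf C$ be a component of $\mathcal U_{\mathbf A}[\mathbf T\setminus\mathbf R]$. In both cases the following holds whenever $\mathcal L_\tau\subseteq\mathcal K\subseteq\mathcal M_{\mathbf A}$:

$(\ast)$ *A node $X\in\mathbf A\setminus\mathbf C$ joined to $\mathbf C$ by a latent path in $\mathcal K$ is anchored in $\mathcal K$.*

Indeed, by Lemma 5(2) we need only consider $X\in\mathbf T$. Such an $X$ is in $\mathbf R$ by the choice of $\mathbf C$, and so it is anchored in $\mathcal L_\tau$ by Lemma 5(3).

To verify Condition 1, suppose that $X$ and $Y$ are dependent given $\mathbf Z\setminus\mathbf C$. Then a path avoiding $\mathbf Z\setminus\mathbf C$ joins them in $\mathcal K=\mathcal M_{\{X,Y\}\cup(\mathbf Z\setminus\mathbf C)}$. If the path visits $\mathbf C$, then $\mathcal L_\tau\subseteq\mathcal K$. In that case take the last node of $\mathbf A$ before the first visit and the first node of $\mathbf A$ after the last visit. Both are anchored by $(\ast)$, so Lemma 5(1) lets us replace the portion between them by a latent path. Either way we obtain a walk in $\mathcal K\subseteq\mathcal M_{\{X,Y\}\cup\mathbf Z}$ that avoids $\mathbf Z$. Hence $X$ and $Y$ are dependent given $\mathbf Z$.

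Next we show that Condition 2a holds whenever $\mathbf Q$ lies in $\mathcal L_\tau$. The set $N(\mathbf C)$ is complete by $(\ast)$ and Lemma 5(1). By Lemma 5(3), each edge of $\mathcal U_{\mathbf A}[\mathbf Q]$ expands to a latent path in $\mathcal L_\tau$. If $\{X,Y\}\cup\mathbf Z$ meets $\mathbf C$, then $\mathcal L_\tau\subseteq\mathcal M_{\{X,Y\}\cup\mathbf Z}$. A path in $\mathcal U_{\mathbf A}[\mathbf Q]$ that avoids $\mathbf Z$ therefore implies dependence.

If $\mathbf T\not\subseteq\mathbf R$, no node of $\mathbf C$ is anchored. A latent path from $\mathbf C$ then contains no latent parent of $\tau$, and so it stays in $\tau$ until its last node. Thus $\mathbf Q$ lies in $\mathcal L_\tau$, and Condition 2a holds. If $\mathbf T\subseteq\mathbf R$, then $\mathbf Q=\mathbf R$ by parts 1 and 2 of Lemma 5, and part 4 gives Condition 2b. $\square$

**Lemma 11** *If $\mathbf H=\emptyset$ and some $k$-parent model $\mathcal H$ includes $p$, then at every step of PEEL some removable set satisfies Condition 2a.*

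**Proof:** By the proof of Lemma 10, we may assume that $\mathbf A$ has a terminal block $\tau$, and it suffices to show that $N(\mathbf T)$ consists of parents of $\tau$. Let $\mathbf P\subseteq\mathbf O$ be the set of these parents.

We first show that $|\mathbf P|\le k$. Put $\mathbf A_0=\mathbf O\cap\mathrm{An}(\tau)$. The graph $\mathcal M_{\mathbf A_0}$ has no node outside $\mathbf A_0$. By Equation 2, the set $\mathbf O\setminus\mathbf A_0$ therefore satisfies Condition 1 in $\mathbf O$, so $\mathcal H[\mathbf A_0]$ includes $p(\mathbf A_0)$ by Lemma 8. The block $\tau$ is terminal for $\mathbf A_0$, and the proof of Lemma 10 shows that it is removable from $\mathbf A_0$. Its neighbors there are $\mathbf P$, so Lemma 9 gives $|\mathbf P|\le k$.

Now put $\mathbf V=\mathbf A\setminus(\tau\cup\mathbf P)$. For $X\in\mathbf V$ and $Y\in\mathbf T$ we have $X\perp Y\mid\mathbf P$, because paths in $\mathcal M_{\mathbf A}$ leave $\tau$ only through $\mathbf P$. Applying Condition 1 once for each earlier step gives $X\perp Y\mid\mathbf P\cap\mathbf A$. By composition, $\mathbf V\perp\mathbf T\mid\mathbf P\cap\mathbf A$. By weak union, $\mathcal U_{\mathbf A}$ has no edge between $\mathbf V$ and $\mathbf T$. $\square$

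**Theorem 12** *Let $p$ be perfect with respect to a DAG, a Markov network or a chain graph, with any hidden and selection variables. PEEL runs in time $n^{2k+O(1)}$, and it fails only if no $k$-parent model includes $p$. Otherwise it returns a $k$-parent model $\mathcal G$ that includes $p$ and satisfies*

$$d(\mathcal G)<\rho\,d(\mathcal H)$$

*for every $k$-parent model $\mathcal H$ that includes $p$. If there are no hidden variables, then $d(\mathcal G)\le d(\mathcal H)$.*

**Proof:** A connected set with at most $k$ neighbors is a component of the graph left by deleting those neighbors. There are thus $O(n^{k+1})$ candidates in step 1 and finite entries in Equation 4. Testing a candidate takes $O(n^{k+2})$ queries, and there are at most $n$ iterations. Any returned model satisfies its ordered Markov conditions, so it includes $p$.

Let $\mathcal H$ be a $k$-parent model that includes $p$. By Lemma 8, $\mathcal H[\mathbf A]$ includes $p(\mathbf A)$ at every step. By Lemmas 9 and 10, PEEL does not fail.

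Build a DAG $\mathcal G'$ from the same sets $\mathbf C$ that PEEL removes, but order each of them as in Lemma 9. Because step 2 is optimal for each set, $d(\mathcal G)\le d(\mathcal G')$. By Lemma 4, $d(\mathcal G')<\rho\,d(\mathcal H)$.

If there are no hidden variables, every step satisfies Condition 2a by Lemma 11. Then $\mathcal H$ counts every set that $\mathcal G'$ counts, and Equation 3 gives $d(\mathcal G')\le d(\mathcal H)$. $\square$

The bound $k$ need not be known in advance.

**Corollary 13** *Under the assumptions of Theorem 12, a model that includes $p$ and has fewer than $\rho\,d^*$ parameters can be found in time $n^{O(\log d^*)}$. Without hidden variables, a parameter-optimal model can be found in this time.*

**Proof:** Run PEEL for $k=0,1,\dots$, and stop when it returns a model with at most $2^{k+1}$ parameters. A model in which some node has more than $k$ parents has at least that many, so the guarantee of Theorem 12 extends to all models. The procedure stops by $k=\lceil\log_2 d^*\rceil$. $\square$

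### 3.4 The Factor Cannot Be Improved

In the following result the algorithm is given the generative DAG itself, so it can answer any independence query in polynomial time. We encode label cover by precedence constraints with conjunctions and disjunctions, an idea used in scheduling by Goldwasser and Motwani (1997).

**Theorem 14** *For every $r\ge2$ and $\varepsilon>0$ there is a $k$ for which the following problem is NP-hard. Given a DAG $\mathcal M$ with hidden variables, in which every variable has $r$ states, find a model with at most $(\rho-\varepsilon)\,d^*$ parameters that includes the distributions perfect with respect to $\mathcal M$. This holds even if every inclusion-optimal model is a $k$-parent model.*

**Proof:** Perfect distributions exist (Meek, 1995), and they are all included by the same models. Fix $\gamma\in(0,1/4)$ small enough that

$$(\rho-\varepsilon)(1-1/r+4\gamma)<1-4\gamma.\tag{5}$$

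Choose integers $q\ge1/\gamma$, then $\ell\ge2$ with $(1-1/q)^\ell\le\gamma$, and $m$ with $r^{-m}\le\gamma$. Take a label-cover instance from Theorem 3 with $s=\gamma/\ell^2$. By duplicating labels we may assume $t\ge\ell$. A last constant $K\ge t$ is chosen below.

*Construction.* For each vertex $u$ and label $a$, create a *label node* $L_{u,a}$. For each edge $e=(u,v)$ and each map from the $2t$ label nodes of $u$ and $v$ to $\{1,\dots,q\}$, create a *gadget*. Let $\mathbf B$ be the set of label nodes that its map sends to $1$. In a uniformly random gadget of $e$, each of the $2t$ nodes lies in $\mathbf B$ independently with probability $1/q$.

To *link* two nodes means to give them a new hidden common parent that has no other edges. Each gadget contains the following observed nodes:

- $X_1,\dots,X_t$, where $X_a$ is linked to $X_{a+1}$ for $a<t$;
- $2K$ parentless *padding nodes*, of which $K$ are parents of $X_1$ and the other $K$ are parents of $X_t$;
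- $Y_0$, whose parents are $\mathbf B$;
- $Y_1,\dots,Y_m$, each a child of $Y_0$ and each linked to $X_1$.

Finally, make each $X_a$ an ancestor of both $L_{u,a}$ and $L_{v,\pi_e(a)}$. To do so, place each label node at the end of its own directed path of observed *relay nodes*. The path has one relay for each required ancestor, and that ancestor is a parent of its relay. The resulting graph is acyclic and has polynomial size. Let $g$ be the number of gadgets.

*The cost of a gadget.* By Lemma 6(b) and Theorem 1, $d^*$ is the minimum of $d$ over boundary models. Consider a node $Y$ in such a model, and let $\mathbf D$ be the set of nodes connected to $Y$ by links within $\mathbf W_Y$, including $Y$. The hidden nodes that latent paths from $Y$ reach in $\mathcal M_{\mathbf W_Y}$ are exactly the hidden parents of $\mathbf D$. Hence the family of $Y$ consists of $\mathbf D$ and its observed parents in $\mathcal M$.

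Call $X_1,\dots,X_t,Y_1,\dots,Y_m$ the *core* of a gadget. All its families lie in the set $\mathbf F$ formed by the core, $Y_0$ and the padding nodes. Put $M=r^{|\mathbf F|}=r^{t+m+1+2K}$. By Equation 3, a core always has fewer than $M$ parameters. We distinguish two special cases.

- A gadget is *cheap* if its last core node is some $X_a$. That node has $(1-1/r)M$ parameters. For any other core node, $\mathbf D$ omits $X_a$, and so it omits $X_1$ or $X_t$. Its family therefore omits $K$ padding nodes. The core has at most $\big(1-1/r+(t+m)r^{-K}\big)M$ parameters.
- A gadget is *expensive* if $Y_1,\dots,Y_m$ all follow $X_1,\dots,X_t$. The $j$th of them in the order has a family of size $|\mathbf F|-m+j$. Together they have $(1-r^{-m})M\ge(1-\gamma)M$ parameters.

The nodes outside the cores keep their families from $\mathcal M$. For fixed $r$ and $t$ they contribute $O(K)$ parameters per gadget, whereas $M\ge r^{2K}$. Choose $K$ so that they contribute at most $\gamma gM$ in total and $(t+m)r^{-K}\le\gamma$. Every boundary model is a $k$-parent model for the constant $k=|\mathbf F|-1$, and hence so is every inclusion-optimal model.

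*Satisfiable instances.* Suppose that a labeling satisfies every edge, and call its label nodes *chosen*. In each gadget of $e=(u,v)$, mark the node $X_a$ for which $a$ is the label of $u$. Take an ancestral order that puts the marked nodes and their descendants after all other nodes.

Every label node that descends from a marked node is chosen. So if $\mathbf B$ contains neither of the two chosen nodes of its edge, the marked node comes last in its core, and the gadget is cheap. This covers all but a fraction $2/q\le2\gamma$ of the gadgets. Therefore

$$d^*\le(1-1/r+4\gamma)\,gM.$$

*Instances far from satisfiable.* Suppose that no labeling satisfies more than a fraction $s$ of the edges, and take any ancestral order. The *list* of a vertex consists of the $\ell$ labels whose nodes come last among its label nodes. Call $e=(u,v)$ *consistent* if some $a$ in the list of $u$ has $\pi_e(a)$ in the list of $v$. Choosing a random label from each list satisfies a consistent edge with probability at least $\ell^{-2}$. Hence at most a fraction $\ell^2s=\gamma$ of the edges are consistent.

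Consider a gadget of an inconsistent edge in which $\mathbf B$ meets both lists. For each $a$, one of $L_{u,a}$ and $L_{v,\pi_e(a)}$ is outside its list, and so it precedes a member of $\mathbf B$. The node $X_a$ precedes both of these label nodes, while $Y_1,\dots,Y_m$ follow all of $\mathbf B$. The gadget is therefore expensive. The set $\mathbf B$ misses one of the lists in at most a fraction $2(1-1/q)^\ell\le2\gamma$ of the gadgets. Therefore

$$d^*\ge(1-3\gamma)(1-\gamma)\,gM\ge(1-4\gamma)\,gM.$$

By Equation 5, the size of a model with at most $(\rho-\varepsilon)d^*$ parameters distinguishes the two cases. $\square$

## 4 Examples

We first revisit the two gold standards of Chickering and Meek (2002). Their w-structure has one hidden variable and two inclusion-optimal models, with 18 and 20 parameters. Both have the set of all four observed variables as their only maximal family, in agreement with Theorem 7. Their selection four-cycle has inclusion-optimal models with 19 and 23 parameters, which GES found about equally often. There are no hidden variables in this case, so PEEL with $k=2$ always returns the smaller one.

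The factor in Theorem 7 is tight for inclusion-optimal models. Take a single gadget with $t=1$ and no label or relay nodes. In a boundary model, $X_1$ and $Y_0$ are non-adjacent exactly when the gadget is expensive. An inclusion-optimal sub-model of an expensive model keeps them non-adjacent. Being equivalent to a boundary model, it has at least $(1-r^{-m})M$ parameters. Placing $X_1$ last gives $(1-1/r+o(1))M$ parameters as $K$ grows. The ratio therefore comes arbitrarily close to $\rho$.

Finally, consider a Markov network on binary variables in which each of $U_1,U_2$ is adjacent to each of $V_1,\dots,V_m$. The same independences arise from a DAG with one selection variable for each edge. The model with $U_1\to U_2$ and with both as parents of every $V_j$ includes $p$ and has $4m+3$ parameters. A second model that includes $p$ completely connects the $V_j$ and makes them all parents of $U_1$ and $U_2$.

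Any inclusion-optimal sub-model of the second model keeps $U_1$ and $U_2$ non-adjacent. The parents of the later of the two must separate them, and so must contain every $V_j$. That sub-model has at least $2^m$ parameters, which gives the exponential entries in the table of Section 1.

## 5 Conclusion and Final Remarks

We have shown that $r/(r-1)$ is the approximation threshold for large-sample learning of Bayesian networks with a bounded number of parents, when the distribution is perfect with respect to a DAG or chain graph with hidden and selection variables. For DAGs with hidden variables alone, GES attains the threshold without modification. Without hidden variables, the optimum can be found exactly.

Part of the analysis needs less than perfectness. Lemmas 8 and 9 and the comparison in Theorem 12 use only composition and the fact that separation in $\mathcal U_{\mathbf A}$ implies independence. The latter holds for every strictly positive distribution. For a positive distribution with the composition property, PEEL may fail, but any model that it returns carries the same factor-$\rho$ guarantee.

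The results concern complete tables and the large-sample limit. We have not bounded the running time of GES or the number of samples that either algorithm needs. The number of parents in Theorem 14 grows as $\varepsilon$ shrinks, so the best ratio for a particular small $k$ remains open. It would also be useful to know whether the exponent in the running time of PEEL can be made independent of $k$.
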